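# Optimal Counterfactual Explanation on the Kolmogorov-Smirnov Test

Claude

*Autonomous unpublished manuscript*

## Abstract

When a test set of $m$ points fails the Kolmogorov-Smirnov (KS) test against a reference set of $n$ points, a counterfactual explanation is a smallest set of test points whose removal reverses the failure. The MOCHE algorithm of Cong, Chu, Yang and Pei finds the explanation that best agrees with a user's preference in $O(m(n+m))$ time. In this paper, we determine the complexity of this problem. On the algorithmic side, we compute the same explanation deterministically in $O(n+m)$ time from sorted data, and in $O((n+m)\log(1+\min\{n,m\}))$ time from unsorted data. On the lower bound side, we show that the second bound is optimal among comparison-based algorithms, for every ratio of the sample sizes. We also prove that the problem is NP-hard for two standard KS statistics in the plane.

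## 1 Introduction

The KS test is a common way to detect that a distribution has changed. A rejection, however, does not identify the observations responsible for it. Cong et al. [8] propose to explain a rejection by a smallest subset of the test set whose removal makes the test pass. There may be many such subsets, so the user ranks the test points, and the lexicographically first subset is returned as the *most comprehensible explanation*.

Their algorithm MOCHE first finds the size of explanations and then constructs the preferred one. Its worst-case bound is $O(m(n+m))$ for each phase. The first phase may look like a routine binary search, but the underlying predicate is not monotone.

**Example 1 (Motivation).** Let $R$ contain 30 copies of 0, 40 copies of 1 and 30 copies of 2. Let $T$ contain 20 copies of 0 and 20 copies of 2. Suppose we keep $s$ test points, of which $y$ are zeros. The KS statistic is then $0.2+|y/s-0.5|$, and the threshold at level $\alpha=2/e^2$ is $\sqrt{1/s+1/100}$. The test can be passed exactly when
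$$s\in\{1,2,\dots,26\}\cup\{28,30,32\}.$$
Thus, removing 8 points can reverse the failure, while removing 9 cannot.

We make three contributions.

First, we give a linear-time algorithm, BLEND (for BLock ENvelopes and a Double-ended queue). Its main idea is a balance between two facts. Rounding leaves only $O(\sqrt m+m/\sqrt n)$ sizes in doubt, and each size can be tested from just $O(\sqrt n)$ numbers. The product of these two bounds is $O(n+m)$.

Second, we prove a matching comparison lower bound for unsorted input. It holds even if only the size of explanations is requested.

Third, we consider multidimensional data, which Cong et al. leave as future work, and prove NP-hardness in dimension two. All our results are theoretical, and we report no experiments.

## 2 Related Work

Our study is related to explanations of KS tests, trimming of samples, optimization under prefix constraints, and offline priority queues.

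The closest work is that of Cong et al. [8], and we know of no better published bound for their problem. They test one size in linear time, and use a monotone relaxation to obtain a lower bound $\hat k$ on the explanation size $k$. Our Lemmas 1 and 2 reformulate these two results. They observe that $k-\hat k$ is small in experiments, but bound it only by $O(m)$.

Del Barrio et al. [9] study optimal fractional trimming under the Kolmogorov distance, where the rounding effect of Example 1 is absent. Bilyk and Steinerberger [2] and Smirnov and Vershynin [15] reduce the discrepancy of random samples by deleting a few points. Clément et al. [7] prove that star discrepancy subset selection is NP-hard when the dimension is part of the input. Our hardness result has dimension two and uses the threshold of the KS test.

Once the size is known, explanations are described by lower and upper bounds on prefix counts. Such families are the bases of lattice path matroids [4], and the dominance property in Lemma 5 is an instance of Gale's theorem [11]. Vidal et al. [16] give near-linear algorithms for optimization under such bounds. Kolmogorov et al. [13] treat a closely related chain problem by a double-ended priority queue, and also give an $O(N\log\log N)$ algorithm for chains of length $N$. These methods do not find the explanation size, because the prefix bounds change with that size.

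Our second phase combines known data structure ideas. Evaluating an ordinary priority queue offline by soft heaps [6] and matroid duality is an idea that we recall from informal writing of Matthias Görgens. See also the recent work of Berendsohn et al. [1] on sync heaps. We claim no novelty for this step (Lemma 6), and prove it for completeness. Splitting a double-ended queue around a pivot follows Elmasry et al. [10].

## 3 Problem Formulation and Analysis

In this section, we first recall the test and the explanation problem of [8]. Then, we specify the computational model and state our main result.

### 3.1 The Kolmogorov-Smirnov Test

Let $R$ and $T$ be multisets of real numbers with $|R|=n$ and $|T|=m$. Copies of the same value are distinct points. For a significance level $\alpha\in(0,1)$, put
$$c=\sqrt{\tfrac12\ln\tfrac2\alpha},\qquad \varepsilon(s)=c\sqrt{\tfrac1s+\tfrac1n},\qquad \omega(s)=s\,\varepsilon(s).$$
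Note that $c>\sqrt{(\ln2)/2}>7/12$.

A nonempty $K\subseteq T$ *passes* if
$$D(R,K)=\sup_x|F_R(x)-F_K(x)|\le\varepsilon(|K|),$$
where $F_R$ and $F_K$ are the empirical distribution functions. We assume that $T$ itself fails.

### 3.2 Most Comprehensible Explanations

A size $s\in\{1,\dots,m\}$ is *feasible* if some $K\subseteq T$ with $|K|=s$ passes. Let $s^*$ be the largest feasible size, and let $k=m-s^*$. An *explanation* is a $k$-subset $S\subseteq T$ such that $T\setminus S$ passes. Explanations always exist when $\alpha\le2/e^2$ [8].

A *preference* $L$ is a total order on the points of $T$, with smaller points preferred. Write $S[j]$ for the $j$-th point of $S$ in this order. The *most comprehensible explanation* minimizes $(S[1],\dots,S[k])$ lexicographically.

We say that $I$ *dominates* $S$ if $|I|=|S|$ and $I[j]\le_L S[j]$ for every $j$. For sets of equal size, this means that every initial segment of $L$ contains at least as many points of $I$ as of $S$. An explanation that dominates all explanations is the most comprehensible one. It also minimizes every sum of point costs that are nondecreasing along $L$.

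### 3.3 The Main Result

We use a RAM with unit-cost arithmetic on $O(\log(n+m))$-bit integers. Data values and preferences are accessed only through comparisons. In particular, $L$ may be given by unsorted scores with a fixed rule for ties.

As in [8], rounding a threshold takes constant time. Specifically, we need only $\lfloor2n\omega(s)\rfloor$, from which all our tests can be performed in integer arithmetic.

**Theorem 1.** *There is a deterministic algorithm that finds an explanation dominating all explanations, or reports that no explanation exists. Its worst-case running time is*

1. *$O(n+m)$ if $R$ and $T$ are sorted by value;*
2. *$O((n+m)\log(1+\min\{n,m\}))$ otherwise.*

*The constants do not depend on $\alpha$.*

We prove Theorem 1 in Sections 4 and 5, and the matching lower bound in Section 6.

## 4 Finding the Explanation Size

In this section, we first characterize the feasible sizes. Then, we confine $s^*$ to a short window. Last, we test the whole window in linear total time. We assume sorted input until Section 5.3.

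### 4.1 Existence of Passing Subsets

Let $x_1<\dots<x_q$ be the distinct values in $R\cup T$. Let $a_i$ and $b_i$ count the points of $R$ and $T$, respectively, that are at most $x_i$, and set $a_0=b_0=0$. Define the linear functions
$$f_i(s)=\frac{a_i}{n}s-b_i\qquad(0\le i\le q).$$
We omit the argument $s$ when it is clear.

**Lemma 1** (after [8, Theorem 1]). *A size $s$ is feasible if and only if*
$$s-m-\omega\le f_i\le\omega\qquad(0\le i\le q)\tag{1}$$
*and*
$$\lceil f_j-\omega\rceil\le\lfloor f_i+\omega\rfloor\qquad(0\le i\le j\le q).\tag{2}$$

*Proof.* (Necessity) Let $K$ be a passing $s$-subset. Let $y_i$ count its points that are at most $x_i$, with $y_0=0$. The integers $z_i=y_i-b_i$ are nonincreasing, with $z_0=0$ and $z_q=s-m$. Passing means $|z_i-f_i|\le\omega$ for all $i$. Now (1) follows from $s-m\le z_i\le0$, and (2) follows from $z_j\le z_i$.

(Sufficiency) Put $u_j=\lfloor sa_j/n+\omega\rfloor$. Define $y_0=0$ and
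$$y_j=\min\{s,\ u_j,\ y_{j-1}+b_j-b_{j-1}\}.$$
The $u_j$ are nonnegative and nondecreasing, so $0\le y_j-y_{j-1}\le b_j-b_{j-1}$. Thus, the $y_j$ are the cumulative counts of some $K\subseteq T$. Unrolling the recursion gives
$$y_j=\min\Big\{s,\ b_j,\ b_j+\min_{1\le i\le j}\lfloor f_i+\omega\rfloor\Big\}.$$
By (1) and (2), each term is at least $sa_j/n-\omega$. Also, $y_j\le u_j\le sa_j/n+\omega$. For $j=q$, each term is at least $s$, by $m\ge s$ and (1). Hence $|K|=s$ and $K$ passes. ∎

Dropping the rounding in (2) gives the weaker condition
$$f_j-f_i\le2\omega\qquad(0\le i\le j\le q).\tag{3}$$

**Lemma 2** (after [8, Theorem 2]). *If an inequality in (1) or (3) holds at $s$, it holds at every smaller positive size.*

*Proof.* After division by $s$, the inequalities read
$$\frac{a_i}n-\frac{b_i}s\le\varepsilon(s),\qquad
\frac{n-a_i}n-\frac{m-b_i}s\le\varepsilon(s),\qquad
\frac{a_j-a_i}n-\frac{b_j-b_i}s\le2\varepsilon(s).$$
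The left sides are nondecreasing in $s$, and the right sides are decreasing. ∎

Let $\hat s\le m$ be the largest size satisfying (1) and (3). If there is none, no size is feasible. Otherwise, every feasible size is at most $\hat s$.

### 4.2 A Short Window of Candidate Sizes

Condition (2) asks for an integer in the interval $[f_j-\omega,f_i+\omega]$. We show that slightly below $\hat s$, all these intervals have length at least one. Put
$$d=\Big\lceil3\sqrt{m+m^2/n}\,\Big\rceil.$$

**Lemma 3.** *If $\hat s\ge2d$, then $\hat s-d$ is feasible. Consequently, whenever $s^*$ exists, it belongs to*
$$J=\{\max(1,\hat s-2d),\dots,\hat s\}.$$

*Proof.* Let $s=\hat s-d\ge\hat s/2$. Condition (1) holds at $s$ by Lemma 2. For $i\le j$, the proof of that lemma gives
$$\frac{f_j(s)-f_i(s)}s\le\frac{f_j(\hat s)-f_i(\hat s)}{\hat s}\le2\varepsilon(\hat s).$$
Therefore,
$$\big(f_i(s)+\omega(s)\big)-\big(f_j(s)-\omega(s)\big)
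\ge2s\big(\varepsilon(s)-\varepsilon(\hat s)\big)
=\frac{2c^2d}{\hat s\,(\varepsilon(s)+\varepsilon(\hat s))}.$$
Since $\varepsilon(s)\le\sqrt2\,\varepsilon(\hat s)$, the denominator is at most $3\omega(\hat s)\le3\omega(m)\le cd$. The interval thus has length at least $2c>1$, and (2) holds.

This also proves the second claim when $\hat s\ge2d$. When $\hat s<2d$, the set $J$ contains all sizes up to $\hat s$. ∎

In particular, the gap $k-\hat k$ in MOCHE is $O(\sqrt m+m/\sqrt n)$. Testing each candidate separately would still give only an $O(n^{3/2})$ bound when $m=n$. We next remove the extra factor.

### 4.3 Testing a Size by Blocks

**Lemma 4.** *If a pair $i\le j$ violates (2) or (3) at any size $s\ge1$, then $a_j-a_i>\sqrt n/6$.*

*Proof.* In either case, no integer $z$ satisfies $f_j-\omega\le z\le f_i+\omega$. Hence $f_j-f_i>2\omega-1$. Let $\sigma=\sqrt{s+s^2/n}$, so that $\omega=c\sigma$, $\sigma\ge1$ and $\sigma\ge s/\sqrt n$. Since $b_j\ge b_i$ and $c>7/12$,
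$$\frac sn(a_j-a_i)\ge f_j-f_i>2c\sigma-1\ge(2c-1)\sigma>\frac{s}{6\sqrt n}.\qquad∎$$

Let $\beta=\lceil\sqrt n/6\rceil$, and group the indices $0,\dots,q$ by the value of $\lfloor a_i/\beta\rfloor$. The nonempty groups are consecutive *blocks* $B_1,\dots,B_g$, where $g\le6\sqrt n+1$. Within a block, $a_j-a_i\le\beta-1<\sqrt n/6$. Thus, no block contains a violating pair, whatever the size $s$.

Define the upper and lower *envelopes* of block $r$ by
$$U_r(s)=\max_{i\in B_r}f_i(s),\qquad V_r(s)=\min_{i\in B_r}f_i(s).$$
By Lemma 4, condition (2) is equivalent to
$$\lceil U_r-\omega\rceil\le\Big\lfloor\min_{r'<r}V_{r'}+\omega\Big\rfloor\qquad(2\le r\le g),\tag{4}$$
and (3) is equivalent to (4) without rounding. Condition (1) depends only on $\max_rU_r$ and $\min_rV_r$. Given the $2g$ envelope values at $s$, one scan therefore tests all three conditions in $O(g)$ time.

**Algorithm 1 (Find the explanation size).**

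1. Build both envelopes of every block.
2. Find $\hat s$ by binary search on (1) and (3). If it does not exist, report that there is no explanation.
3. Scan $J$ in increasing order and test (1) and (4), keeping a pointer to the current piece of each envelope.
4. Return the last successful size as $s^*$. If there is none, report that there is no explanation.

**Theorem 2.** *Algorithm 1 is correct and runs in $O(n+m)$ time.*

*Proof.* Correctness follows from Lemmas 1–4.

The lines of each block are already sorted by slope. For each envelope, retain only the best line of each slope. Then apply the usual stack scan, which pops the last line as long as the new line makes it redundant. Each line is pushed and popped at most once, so Step 1 takes $O(n+m)$ time.

Each envelope has at most $\beta$ pieces and can be evaluated by binary search. Step 2 therefore takes
$$O\big(\sqrt n\,\log(n+1)\log(m+1)\big)=O(n+m)$$
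time.

In Step 3, the pointers move only forward, so they make $O(q)$ moves in total. The remaining work is
$$O(g|J|)=O\big(\sqrt n\,(\sqrt m+m/\sqrt n)\big)=O(\sqrt{nm}+m)=O(n+m).\qquad∎$$

**Example 2.** In Example 1, $\hat s=33$. At this size, $f_1=-10.1$, $f_2=3.1$ and $\omega\approx6.625$. Condition (2) fails because $\lceil f_2-\omega\rceil=-3$ and $\lfloor f_1+\omega\rfloor=-4$. At $s=32$, both numbers are $-4$. The algorithm returns $s^*=32$, so $k=8$.

## 5 Constructing the Most Comprehensible Explanation

In this section, we first express the desired explanation as the outcome of a fixed sequence of priority queue operations. Then, we compute that outcome in linear time, without determining the result of each individual operation.

### 5.1 Explanations as Queue Scripts

Let $s=s^*$. Number the points of $T$ as $1,\dots,m$ in nondecreasing order of value, and write $[p]=\{1,\dots,p\}$. For $0\le p<m$, define
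$$\lambda_p=\max\Big\{0,\max_{i:\,b_i\le p}\Big\lceil b_i-\frac{sa_i}n-\omega\Big\rceil\Big\},\qquad
\nu_p=\max\Big\{0,\max_{i:\,b_i\le p}\Big\lceil\frac{sa_i}n-\omega\Big\rceil\Big\}.$$
Set $\lambda_m=k$ and $\nu_m=s$. The explanations are exactly the sets $S$ satisfying
$$|S\cap[p]|\ge\lambda_p\quad\text{and}\quad|[p]\setminus S|\ge\nu_p\qquad\text{for all }p.\tag{5}$$

Indeed, the case $p=m$ says that $|S|=k$. The two KS inequalities at $x_i$ are lower bounds on the numbers of removed and kept points in $[b_i]$, and these bounds extend to longer prefixes. When $b_i=m$, the inequalities depend only on $s$, and hold because $s$ is feasible.

Since an explanation exists, $\lambda_p\le k$, $\nu_p\le s$ and $\lambda_p+\nu_p\le p$. In particular, both sequences are nondecreasing. The next lemma therefore applies, with keys ordered by $L$.

**Lemma 5.** *Let items $1,\dots,N$ have distinct keys. Let $\lambda_p,\nu_p$, for $0\le p\le N$, be nondecreasing nonnegative integer sequences with $\lambda_p+\nu_p\le p$ and $\lambda_N+\nu_N=N$. Consider the following script on an initially empty queue:*

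> *For $p=1,\dots,N$: insert item $p$, perform $\lambda_p-\lambda_{p-1}$ delete-min operations, and perform $\nu_p-\nu_{p-1}$ delete-max operations.*

*The set $I$ removed by delete-min satisfies (5) and dominates every set satisfying (5).*

*Proof.* The script never deletes from an empty queue, and it ends with an empty queue. After step $p$, the two kinds of deletion have removed $\lambda_p$ and $\nu_p$ items of $[p]$. Hence $I$ satisfies (5).

Call a *run* an execution in which each deletion may remove any item present. An item is *accepted* if it is removed at an operation labeled delete-min. Every $S$ satisfying (5) is the accepted set of a run: remove items of $S$ at delete-min operations and other items at delete-max operations. By (5), a suitable item is always present.

Consider the first operation at which a run differs from the true execution. It removes some $y$ instead of the extreme item $x$, and $x$ is removed later. Exchanging the removals of $x$ and $y$ gives another run. The accepted set either stays the same or has one item replaced by an item of smaller key. The new run agrees with the true execution for longer. Repeating the exchange turns $S$ into $I$, so $I$ dominates $S$. ∎

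**Example 3.** In Example 1, $(\lambda_{20},\nu_{20})=(4,16)$ and $(\lambda_{40},\nu_{40})=(8,32)$. The script selects the four most preferred zeros and the four most preferred twos.

### 5.2 Evaluating a Script in Linear Time

We use two published results, both deterministic and comparison-based.

- **Selection** [3, 5]. The item of any given rank among $N$ items can be found in $O(N)$ time.
- **Soft heaps** [6]. A soft heap gives each item a *current key*, which starts at its true key and may only increase. An item whose key has increased is *corrupted*. Delete-min removes an item of smallest current key. With error rate $1/4$, a sequence of $N$ insertions and at most $N$ deletions takes $O(N)$ time, and the heap never holds more than $N/4$ corrupted items. The remaining items and their current keys can be listed in $O(N)$ time by traversing the structure.

We start with scripts that use only one end of the queue. See Section 2 for the origin of this argument.

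**Lemma 6.** *For a valid script of $N$ insertions with distinct keys and some delete-min operations, the set of deleted items can be found in $O(N)$ time.*

*Proof.* Let $h$ be the number of deletions. We first reduce to the case $h\le N/2$.

Number the items in insertion order. Let $h_p$ count the deletions before insertion $p+1$, with $h_N=h$. Append $N-h$ delete-max operations and apply Lemma 5. It shows that the deleted set $E$ is the unique dominating member of the family of $h$-sets $S$ with $|S\cap[p]|\ge h_p$ for all $p$. The complements of these sets are exactly the $(N-h)$-sets that contain, for each $r$, at least
$$h'_r=\max_{N-r\le p\le N}(N-p-h+h_p)$$
of the last $r$ items. The sequence $h'$ is nondecreasing, with $0\le h'_r\le r$ and $h'_N=N-h$.

Taking complements reverses dominance. By Lemma 5 again, $[N]\setminus E$ is the deleted set of the script with reversed insertion order, reversed key order and deletion counts $h'$. This script can be built in $O(N)$ time and has $N-h$ deletions. We may therefore assume $h\le N/2$.

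Run the script on a soft heap. At least $N/2$ items remain, so at least $N/4$ remain uncorrupted. We claim that the exact queue never deletes such an item $x$.

Let $\theta$ be the key of $x$. Let $t$ be the last soft deletion that removes an item of current key greater than $\theta$, or the start of the script if there is none. Just after $t$, every item in the soft heap has current key greater than $\theta$. Hence $x$ is inserted after $t$. Also, every later soft deletion removes an item inserted after $t$ whose true key is less than $\theta$.

Thus, before the $j$-th deletion after $t$, at least $j$ items of key less than $\theta$ have been inserted since $t$. The exact queue has removed at most $j-1$ of them, so this deletion does not remove $x$. The claim follows.

Omitting insertions of items that are never deleted changes no deletion. We omit the items just identified and recurse on at most $3N/4$ insertions. The running times form a geometric series with sum $O(N)$. ∎

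**Lemma 7.** *The set $I$ in Lemma 5 can be found in $O(N)$ time.*

*Proof.* We process the $2N$ operations in batches, and store the queue between batches as an unsorted list $Q$. If $|Q|\le1$, we execute the next operation directly.

Otherwise, let $r=\lfloor|Q|/2\rfloor$, and take the next $r$ operations as a batch. That many operations remain, because the queue ends empty. Select the $r$-th smallest key of $Q$ as a pivot. Call an item *low* if its key is at most the pivot, and *high* otherwise.

The batch starts with at least $r$ items of each kind, so both kinds are present before each of its operations. Every delete-min in the batch therefore removes a low item, and every delete-max removes a high item.

The batch thus splits into two independent scripts. The first inserts the low items of $Q$ and then performs the low insertions and delete-min operations of the batch. The second does the same with high items and delete-max operations. Lemma 6 evaluates both in $O(r)$ time, using the reversed key order for the second. This gives the batch's contribution to $I$ and the next list $Q$.

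Every batch costs time proportional to its length, so the total is $O(N)$. ∎

### 5.3 The Complete Algorithm

BLEND runs Algorithm 1, forms the sequences $\lambda$ and $\nu$, and applies Lemma 7.

*Proof of Theorem 1.* For sorted input, Theorem 2 gives $s^*$ in $O(n+m)$ time. One scan computes $\lambda$ and $\nu$. Lemmas 5 and 7 then give the dominating explanation in $O(m)$ time.

For unsorted input, sort the smaller of $R$ and $T$. Locate every point of the other set by binary search, either at a value of the smaller set or in one of the open gaps that those values determine. This takes $O((n+m)\log(1+\min\{n,m\}))$ time. Treat all points in the same gap as having the same value.

For every nonempty $K\subseteq T$, only one of $F_R$ and $F_K$ can change within a gap. Their difference is monotone there, and its values at both ends of the gap are preserved. Hence $D(R,K)$ is unchanged, and the algorithm for sorted input applies. ∎

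## 6 Lower Bounds

In this section, we first show that the logarithmic factor for unsorted input is necessary. Then, we turn to two-dimensional data.

### 6.1 Optimality for Unsorted Input

**Theorem 3.** *Fix $\alpha\in(0,1)$, and let $\mu=\min\{n,m\}$ be sufficiently large. Every comparison-based algorithm that computes the explanation size of a failed test needs $\Omega((n+m)\log\mu)$ comparisons in the worst case. The bound also holds for the expected cost of zero-error randomized algorithms.*

*Proof.* Let $s=\lfloor m/2\rfloor$ and $\varepsilon=\varepsilon(s)=O(\mu^{-1/2})$. For large $\mu$,
$$1/s+1/n\le\varepsilon<1/4.\tag{6}$$

In all our inputs, $T$ consists of a set $K$ of $s$ points and $m-s$ points with a fixed value above all other data. Every such input fails, since $D(R,T)\ge1/2>\varepsilon(m)$.

Call an input *good* if $K$ passes. Call it *bad* if, for some $x$,
$$F_R(x)-\frac{|\{t\in T:t\le x\}|}{s}>\varepsilon.$$
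A good input has $s^*\ge s$. A bad input violates (1) at $s$, so by Lemma 2 it has no feasible size at least $s$. Good and bad inputs therefore require different answers.

The outcome $<$, $=$ or $>$ of a comparison, if shared by two input vectors, is also shared by their coordinatewise minimum and maximum. Hence the inputs reaching a leaf of a comparison tree are closed under these two operations.

*Case 1: $n\ge m$.* Fix $K=\{1,\dots,s\}$. Let $R$ take values $j+\frac12$, for $0\le j\le s$, with exactly
$$A_j=\min\{n,\lfloor n(j/s+\varepsilon)\rfloor\}$$
points at most $j+\frac12$. By (6), $\min\{1,(j+1)/s\}\le A_j/n\le j/s+\varepsilon$. Thus $0\le F_R-F_K\le\varepsilon$, and every arrangement of $R$ in the input array is good. Each value of $R$ has multiplicity at most $\max\{\varepsilon n,n/s+1\}=\varepsilon n$.

The coordinatewise minimum of two different arrangements has more than $A_j$ points at most $j+\frac12$, for some $j$. Then $A_j<n$, and the new count exceeds $n(j/s+\varepsilon)$. This input is bad.

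*Case 2: $m>n$.* Fix $R=\{1,\dots,n\}$. Let $K$ take values $j-\frac12$, for $1\le j\le n+1$, with exactly
$$A'_j=\max\{0,\lceil s(j/n-\varepsilon)\rceil\}$$
points at most $j-\frac12$ when $j\le n$. By (6), $j/n-\varepsilon\le A'_j/s\le(j-1)/n$. Again $0\le F_R-F_K\le\varepsilon$, so every arrangement of $K$ is good. Each value of $K$ has multiplicity at most $\max\{\varepsilon s,s/n+1\}=\varepsilon s$.

The coordinatewise maximum of two different arrangements has fewer than $A'_j$ points at most $j-\frac12$, for some $j\le n$. Then $A'_j>0$, and the new count is less than $s(j/n-\varepsilon)$. This input is bad at $x=j$.

In both cases, different arrangements must reach different leaves. Let $M\in\{n,s\}$ be the number of points being arranged, so that $M\ge(n+m)/5$. If their multiplicities are $M_j\le\varepsilon M$, the number of arrangements is
$$\frac{M!}{\prod_jM_j!}\ge\frac{(M/e)^M}{(\varepsilon M)^M}=(e\varepsilon)^{-M}.$$
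In a ternary tree, these leaves have average depth at least
$$M\log_3\frac1{e\varepsilon}=\Omega((n+m)\log\mu).$$
Averaging over the random choices gives the bound for zero-error algorithms. ∎

### 6.2 Hardness in Two Dimensions

For a multiset $X$ in the plane, let $X(x,y)$ count its points in $(-\infty,x]\times(-\infty,y]$, and let $F_X=X(\cdot,\cdot)/|X|$. We consider two statistics. The first is $\sup|F_R-F_K|$. The second is Peacock's statistic [14], which takes the supremum over quadrants of all four orientations. As before, $K$ passes if the statistic is at most $c\sqrt{1/|K|+1/n}$.

**Theorem 4.** *Fix $c>0$ such that $c^2$ is rational or equals $\frac12\ln\frac2\alpha$ for a rational $\alpha$. For either statistic, it is NP-hard to decide, given a failed test in the plane and an integer $\kappa$, whether removing at most $\kappa$ test points can make it pass.*

*Proof.* We reduce from three-dimensional matching, which is NP-complete [12]. An instance consists of triples $(u_x,v_x,w_x)\in[h]^3$, for $1\le x\le\kappa$. It asks for a subfamily that uses each value exactly once in each coordinate. We may assume that every value occurs in every coordinate, so $h\le\kappa$. Sort the triples by $w_x$, and let $\xi_w$ be the number of triples whose third coordinate is at most $w$.

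(Construction) Let $Y=2h+3$. Triple $x$ has a *low candidate* $(x,u_x)$ and a *high candidate* $(x,h+3+v_x)$. We give each row a quota:

- Rows $1,\dots,h$ have quota 1.
- For $v\in[h]$, row $h+3+v$ has quota $|\{x:v_x=v\}|-1$.
- All other rows have quota 0.

Let $P(y)$ be the sum of the quotas of rows $1,\dots,y$. Then $P(Y)=\kappa$.

For an integer $W\ge\kappa$ chosen below, define $G$ on the grid $[\kappa+4]\times[Y+4]$ as follows.

| Role | Values | Range |
|---|---|---|
| Guard | $G(\kappa+1,Y+1)=\kappa+W$ | |
| Columns | $G(x,Y+2)=x+W$, $\ G(x,Y+3)=x-W$ | $x\in[\kappa]$ |
| Rows | $G(\kappa+2,y)=P(y)+W$, $\ G(\kappa+3,y)=P(y)-W$ | $y\in[Y]$ |
| Middle | $G(\xi_w,h+1)=w+W$, $\ G(\xi_w,h+2)=w-W$ | $w\in[h]$ |
| Border | $G(x,Y+4)=\min\{x,\kappa\}$, $\ G(\kappa+4,y)=P(y)$ | all $x,y$ |

Set $G=0$ at the other grid points and whenever a coordinate is 0. At each grid point, form
$$\delta(x,y)=G(x,y)-G(x-1,y)-G(x,y-1)+G(x-1,y-1).$$
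Put $\max\{\delta,0\}$ copies of the point in $T$ and $\max\{-\delta,0\}$ copies in $R$. Add one copy of each candidate to both sets. The function $G$ has $O(\kappa)$ nonzero values, each of magnitude at most $2W$. So far, therefore, $|R|\le C_0\kappa W$ for an absolute constant $C_0$.

Take $W=C\kappa$, where the integer $C$ depends only on $c$ and is large enough that
$$W\ge4c^2\qquad\text{and}\qquad\frac{W^2}{2c^2}\ge2(C_0\kappa W+W+1).$$
Choose an integer $n$ with $W^2/(2c^2)\le n\le W^2/(2c^2)+2$. This needs only $O(\log W)$ bits of $c^2$, and ensures that
$$W\le c\sqrt{2n}\le W+\tfrac12.\tag{7}$$
Add copies of $(\kappa+4,Y+4)$ to both sets until $|R|=n$. The construction takes polynomial time. By telescoping, $T(x,y)-R(x,y)=G(x,y)$ on the grid, and $m=n+\kappa$.

If $|S|=\kappa$, then by (7) the set $T\setminus S$ passes under the first statistic exactly when
$$|G(x,y)-S(x,y)|\le W\quad\text{at every grid point}.\tag{8}$$

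(Fewer than $\kappa$ removals fail) Suppose $\kappa-j$ points are removed, with $j\ge1$, and let $K$ be the remainder. Put $r=R(\kappa+1,Y+1)$. The padding lies outside this quadrant, so $r+W+1\le n/2$. At the guard,
$$F_K-F_R\ge\frac{r+W+j}{n+j}-\frac rn\ge\frac{r+W+1}{n+1}-\frac rn
=\frac1n\Big(W+1-\frac{r+W+1}{n+1}\Big)>\frac{W+1/2}n.$$
By (7), the last quantity is at least $\varepsilon(n)>\varepsilon(n+j)$. Thus $K$ fails under both statistics. In particular, $T$ fails.

(A reversal gives a matching) Suppose $|S|=\kappa$ and $T\setminus S$ passes under either statistic. Then (8) holds. A value $G=t+W$ forces $S(x,y)\ge t$, and a value $G=t-W$ forces $S(x,y)\le t$.

The guard puts all of $S$ in $[\kappa+1]\times[Y+1]$. Hence $S(x,Y+2)=S(x,Y+3)$, and the column constraints force exactly one point of $S$ in each of columns $1,\dots,\kappa$. Likewise, the row constraints force every row to contain exactly its quota.

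In $[\kappa]\times[Y]$, the function $\delta$ vanishes outside rows $h+1,h+2,h+3$, whose quotas are zero. So $S$ consists of exactly one candidate of each triple.

Select the triples whose low candidate is in $S$. By the row quotas, each first coordinate and each second coordinate is used exactly once. By the middle constraints, exactly $w$ of the first $\xi_w$ triples are selected, for each $w$. Thus each third coordinate is also used exactly once.

(A matching gives a reversal) Let $S$ contain the low candidates of the matched triples and the high candidates of the others. At the guard, column, row and middle points, $|G-S|=W$. On the border, $G-S=0$. Elsewhere, $|G-S|\le\kappa\le W$. Hence (8) holds.

The equality on the border also shows that $R$ and $T\setminus S$ have the same marginal distributions. The four quadrants at any point therefore have the same absolute discrepancy, and $T\setminus S$ passes under Peacock's statistic too. ∎

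## 7 Conclusions

In this paper, we reduce the time for finding the most comprehensible explanation of a failed KS test from $O(m(n+m))$ to $O(n+m)$ on sorted data. On unsorted data, the comparison complexity is $\Theta((n+m)\log\min\{n,m\})$ for fixed $\alpha$ and large samples. For the two planar statistics considered here, no exact polynomial-time algorithm exists unless P = NP. Approximating the explanation size in fixed dimension is a natural next question.
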